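# The exact error of L1 least squares for high-dimensional LDA

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Lassoed LDA estimates Fisher's direction by $\ell_1$ penalized regression of the class labels. Li and Jia (2017) bounded its estimation and misclassification errors under sparsity and eigenvalue conditions. We determine these errors. The estimator is described by two scalar equations, with a finite-sample remainder whose constant is absolute, for every dimension, covariance matrix, mean difference and tuning parameter. This gives a necessary and sufficient condition for $\ell_2$ consistency in the prediction norm. Under mild nondegeneracy conditions it also gives a necessary and sufficient condition for asymptotic optimality, and the excess error with its exact constant, even when the Bayes error tends to zero.

**Keywords and phrases:** High-dimensional LDA, Lasso, asymptotic optimality, Gaussian min-max theorem.

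## 1. Introduction

Linear discriminant analysis (LDA) needs regularization when the number of features $p$ is comparable to the sample size $n$ or larger. Mai, Zou and Yuan [16] proposed running the Lasso on the class labels, and [16, 12] studied the variables it selects. Let $q$ be the sparsity of Fisher's direction, $\Delta$ the Mahalanobis distance, $R$ the Bayes error and $R_n$ the error of the fitted rule. Li and Jia [14] proved an $\ell_2$ bound of order $\sqrt{q\log p/n}$ when $q=o(\sqrt{n/\log p})$. Under eigenvalue conditions they also showed that
$$R_n/R-1=O\big(\Delta^3\sqrt{q\log p/n}\big)\tag{1.1}$$
when the right side tends to zero. A similar bound for a linear programming rule is in [7].

Later work follows two lines. The first concerns rates. Cai and Zhang [8] found the minimax excess error over sparse, well-conditioned models, up to a constant for fixed $\Delta$ and up to a factor $e^{o(\Delta^2)}$ for growing $\Delta$. Bounds for regression with several classes are in [5]. Such results do not identify the error in a given model.

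The second line concerns exact formulas. For regression, [1] treated independent features, and [9] treated correlated features with constants depending on $n/p$, the extreme eigenvalues and the tuning parameter. For Gaussian mixtures, [15] obtained limits that cover $\ell_1$ penalties when $n/p$ is fixed and the covariance matrices are bounded. These approximations have an additive error, so they do not resolve an excess error, or a Bayes error, that tends to zero. In regression, vanishing risks were identified by [3] under sparsity and restricted eigenvalue conditions, and by [11] for convex constraints and independent features. See [13] for rates without sparsity.

We give a single description of the Lassoed LDA that covers both the sparse and the proportional regime. There are three contributions.

1. We prove a finite-sample deterministic approximation with no sparsity, eigenvalue, balance or growth condition (Theorem 2.2). It characterizes $\ell_2$ consistency.
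2. We give a necessary and sufficient condition for $R_n/R\to1$, and the leading term of $R_n/R-1$, allowing $\Delta\to\infty$ (Theorem 2.4).
3. In sparse models, suitable tuning replaces (1.1) by $O(\Delta^2q\log(ep/q)/n)$. For identity covariance we show that this order is attained and compute its constant (Corollaries 2.5 and 2.6).

The form of the two equations and their variational formulation in $L^2$ come from the regression literature [1, 9]. Uniform lower bounds on residuals by Gaussian comparison appear in [20], and remainders that shrink with the risk appear in [10, 11]. Two further devices remove the usual assumptions. We compare the estimator with a slightly inflated population problem, so that its possibly tiny Lagrange multiplier cancels. We also apply Gaussian concentration to the level sets of the penalty, because the penalty itself need not concentrate well enough.

Section 2 states the results, Section 3 concludes, and Section 4 contains the proofs.

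## 2. Sparse LDA and its exact properties

We observe independent samples of sizes $n_1,n_2\ge1$ from $\mathrm N(\mu^{(1)},\Sigma)$ and $\mathrm N(\mu^{(2)},\Sigma)$, with $n=n_1+n_2\ge3$. The matrix $\Sigma$ is positive definite and $\delta=\mu^{(1)}-\mu^{(2)}\neq0$. Put
$$\mu=\tfrac12(\mu^{(1)}+\mu^{(2)}),\qquad \beta^*=\Sigma^{-1}\delta,\qquad \Delta^2=\delta^{\mathrm T}\Sigma^{-1}\delta,\qquad \nu=n_1n_2/n^2 .$$
The maximum likelihood estimates are $\hat\mu,\hat\delta,\hat\Sigma$. We write $\|\cdot\|$ for the Euclidean norm, and $\phi,\Phi$ for the standard normal density and distribution function. Positive constants $c,C$ may change from line to line. In limits, $n\to\infty$ and all parameters may depend on $n$.

### 2.1. Review of sparse LDA

Let $X$ be the centered design and $Y$ the centered vector of labels $\pm1$. For $\lambda>0$, the Lassoed LDA is
$$\hat\beta\in\arg\min_\beta\ \frac1{2n}\|Y-X\beta\|^2+\lambda\|\beta\|_1 .$$
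We take the minimizer to be a measurable function of $(\hat\delta,\hat\Sigma)$. A point $x$ is assigned to the first class when $(x-\hat\mu)^{\mathrm T}\hat\beta>0$. With equal priors, $R_n$ is the conditional error of this rule, and $R=\Phi(-\Delta/2)$.

It is convenient to rescale. Set
$$m=\sqrt\nu\,\delta,\quad \hat m=\sqrt\nu\,\hat\delta,\quad T=\Sigma+mm^{\mathrm T},\quad \sigma^2=\frac1{1+\nu\Delta^2},\quad \lambda_0=\frac{\lambda}{2\sqrt\nu},\quad h(b)=\lambda_0\|b\|_1 .$$
Then $\hat b=\hat\beta/(2\sqrt\nu)$ minimizes
$$\mathcal L(b)=\tfrac12\{(1-\hat m^{\mathrm T}b)^2+b^{\mathrm T}\hat\Sigma b\}+h(b).$$
Its target is $\tilde b=T^{-1}m=\sigma^2\sqrt\nu\,\beta^*$, and $\tilde\beta=2\sqrt\nu\,\tilde b$ is the target in [14].

Define
$$z(b)=(1-m^{\mathrm T}b,\ \Sigma^{1/2}b)\in\mathbb R^{1+p},\qquad \omega(b)=z(b)/\|z(b)\|,\qquad \tilde z=z(\tilde b).$$
With the prediction norm $\|b\|_T^2=b^{\mathrm T}Tb$, direct calculation gives
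$$\langle z(b),\tilde z\rangle=\sigma^2,\qquad \|z(b)\|^2=\sigma^2+\|b-\tilde b\|_T^2 .\tag{2.1}$$
So the unit vector $\omega(b)$ determines $b$.

Let $e_0=(1,0)$ and $e_1=(0,\Sigma^{-1/2}\delta/\Delta)$. Let $V$ be the orthogonal complement of these two vectors, and $\Pi$ the projection onto $V$. Note that $\Pi\tilde z=0$.

### 2.2. $\ell_2$ consistency

Let $\xi$ be standard normal in $V$. For $\tau,\zeta>0$ consider the following Lasso with known covariance:
$$b_\xi=\arg\min_b\ \frac12\Big\|z(b)-\frac{\tau\xi}{\sqrt n}\Big\|^2+\frac{h(b)}\zeta,\qquad z_\xi=z(b_\xi).$$
We choose the two parameters to satisfy
$$\tau^2=\mathrm E\|z_\xi\|^2,\qquad \zeta=1-\frac{\mathrm E\langle\xi,z_\xi\rangle}{\tau\sqrt n}.\tag{2.2}$$

**Lemma 2.1.** *The system (2.2) has exactly one solution in $(0,\infty)^2$. It satisfies $\tau\ge\sigma$ and $\zeta\le1$.*

From now on $(\tau,\zeta)$ is this solution, and
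$$a_0=\frac{\mathrm E\langle z_\xi,e_0\rangle}\tau,\qquad a=\frac{\mathrm E\langle z_\xi,e_1\rangle}\tau,\qquad s=\frac{(\mathrm E\|\Pi z_\xi\|^2)^{1/2}}\tau\le1 .$$
For $t\ge1$ put
$$\varepsilon=\sqrt{t/n},\qquad \eta=\min\Big\{\sqrt\varepsilon,\ \sqrt{\varepsilon s}+\varepsilon\Big(\frac\tau\sigma+\frac1{\sqrt\zeta}\Big)\Big\}.\tag{2.3}$$

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. For all $n_1,n_2,p,\delta,\Sigma,\lambda$, every $t\ge1$ and every 1-Lipschitz $\psi:\mathbb R^{1+p}\to\mathbb R$, with probability at least $1-Ce^{-t}$,*
$$\big|\psi(\omega(\hat b))-\mathrm E\psi(z_\xi/\tau)\big|\le C\eta .$$

The first term in (2.3) gives accuracy $n^{-1/4}$ in every model. This is the exponent obtained for regression in [9], but the constant now depends on nothing. In particular $\lambda$ may be arbitrarily close to zero and $p$ arbitrarily large.

The second term gives *relative* accuracy when the error of $\hat b$ vanishes. For this we use one condition.

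**(C1)** Either $\log p=o(\sqrt n)$, or $\zeta$ is bounded away from zero.

**Corollary 2.3.**

1. *Along any sequence of models, $\|\hat b-\tilde b\|_T/\sigma\to0$ in probability if and only if $\tau/\sigma\to1$.*
2. *If (C1) holds, $\tau/\sigma$ is bounded and $n(\tau^2/\sigma^2-1)\to\infty$, then*
$$\|\hat\beta-\tilde\beta\|_T^2=(1+o_P(1))\,4\nu(\tau^2-\sigma^2).$$

When $\Delta$ and $1/\nu$ are bounded and the eigenvalues of $\Sigma$ lie between positive constants, part 1 characterizes $\|\hat\beta-\tilde\beta\|\to0$.

### 2.3. Asymptotic optimality

The error of a linear rule depends on an angle and an offset. For $\hat b\ne0$, let $\hat\alpha$ be the angle between $\Sigma^{1/2}\hat b$ and $\Sigma^{1/2}\beta^*$, and let $\hat\vartheta=(\hat\mu-\mu)^{\mathrm T}\hat b/\|\Sigma^{1/2}\hat b\|$. Then $R_n=\Psi(\hat\alpha,\hat\vartheta)$, where
$$\Psi(\alpha,\vartheta)=\tfrac12\Phi\big(-\tfrac\Delta2\cos\alpha+\vartheta\big)+\tfrac12\Phi\big(-\tfrac\Delta2\cos\alpha-\vartheta\big).$$
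We need two more conditions.

**(C2)** $\nu$ and $\Delta$ are bounded away from zero.

**(C3)** $a$ is bounded below by a positive constant.

Condition (C2) is also assumed in [14]. Condition (C3) excludes fits whose component along Fisher's direction is negligible relative to their prediction error. Since $\|z(b)-\tilde z\|\ge|\langle z(b)-\tilde z,e_1\rangle|/\sigma$, we have
$$|\tau a-\sqrt\nu\,\Delta\sigma^2|\le\sigma\sqrt{\tau^2-\sigma^2}.\tag{2.4}$$
So under (C2), consistency in the sense of Corollary 2.3 implies (C3) for large $n$.

Define
$$\alpha=\arctan\frac sa,\qquad \vartheta=\frac{n_2-n_1}{2\sqrt{n_1n_2}}\cdot\frac{(1-\zeta)a_0}{\sqrt{a^2+s^2}},\qquad K_\Delta=\frac{\Delta\,\phi(\Delta/2)}{4\,\Phi(-\Delta/2)} .$$
Under (C2) we have $K_\Delta\asymp\Delta^2$, and $K_\Delta\sim\Delta^2/8$ as $\Delta\to\infty$.

**Theorem 2.4.** *Assume (C2) and (C3), and let $c,C$ depend only on the bounds in these conditions.*

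1. *For $1\le t\le cn$, with probability at least $1-Ce^{-t}$, we have $\hat b\neq0$ and $|\hat\alpha-\alpha|+|\hat\vartheta-\vartheta|\le C\eta$.*
2. *If (C1) also holds, then $R_n/R\to1$ in probability if and only if*
$$\Delta^2\big(\alpha^2+\vartheta^2+1/n\big)\to0.\tag{2.5}$$
3. *If (C1) and (2.5) hold and $n(\alpha^2+\vartheta^2)\to\infty$, then*
$$\frac{R_n}R-1=(1+o_P(1))\,K_\Delta\,(\alpha^2+\vartheta^2).$$

Neither sparsity nor the spectrum of $\Sigma$ appears in the hypotheses. The offset $\vartheta$ is the Lasso counterpart of the bias from unequal sample sizes studied in [19].

To compare with [14], we evaluate the solution of (2.2) in sparse models. Fix $A>1$.

**(C4)** $\max_j\Sigma_{jj}\le1$, $\lambda_{\min}(\Sigma)\ge\gamma>0$ and $\lambda_0\ge A\sigma\sqrt{2L/n}$, where $q=\|\beta^*\|_0$ and $L=\log(ep/q)$.

Write $B^2=\lambda_0^2q/(\gamma\sigma^2)$.

**Corollary 2.5.** *Assume (C4). There are $c,C$ depending only on $A$ such that, if $B^2+t/n\le c$, then with probability at least $1-Ce^{-t}$,*
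$$\|\hat\beta-\tilde\beta\|_T^2\le C\nu\sigma^2(B^2+t/n).$$
*If (C2) holds and $\Delta^2(B^2+t/n)\le c$, then with the same probability $R_n/R-1\le C\Delta^2(B^2+t/n)$. Here the constants also depend on (C2).*

Take equality for $\lambda_0$ in (C4), $t=qL$ and fixed $\gamma$. With probability $1-O(p^{-1})$ we obtain
$$\|\hat\beta-\tilde\beta\|\le\frac{C}{1+\Delta}\sqrt{\frac{q\log(ep/q)}n},\qquad \frac{R_n}R-1\le C\,\frac{\Delta^2q\log(ep/q)}n .$$
The first bound needs $qL\le cn$, and the second needs (C2) and $\Delta^2qL\le cn$. Up to a constant, the second bound is at most the square of (1.1) divided by $\Delta^4$. This choice of $\lambda$ depends on $\Delta$, as [14] allows, and also on $q$. The corresponding gain from $\log p$ to $\log(ep/q)$ in regression is proved in [4].

**Corollary 2.6.** *Let $\Sigma=I_p$, and assume (C2) and (C4) with $\gamma=1$. Suppose $B\to0$, $p/q\to\infty$, and every nonzero $|\tilde\beta_j|$ is at least $2\lambda$. Put $\chi=q-\|\delta\|_1^2/\|\delta\|^2$, and suppose $\chi/q$ is bounded away from zero. Then $R_n/R\to1$ in probability if and only if $\Delta B\to0$. In that case*
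$$\frac{R_n}R-1=(1+o_P(1))\,K_\Delta\,\frac{\lambda^2\chi}{\|\tilde\beta\|^2}.$$

For the smallest $\lambda$ allowed by (C4), the leading term is
$$2A^2K_\Delta\Big(1+\frac1{\nu\Delta^2}\Big)\frac{\chi\log(ep/q)}n .$$
For $\lambda\asymp\sqrt{\log p/n}$, the criterion becomes $\Delta^4q\log p/n\to0$, whereas (1.1) requires $\Delta^6q\log p/n\to0$. The quantity $\lambda^2\chi$ is the part of the squared large-signal bias of the Lasso [2] that is orthogonal to Fisher's direction. The remaining part only rescales the discriminant.

## 3. Conclusions

Two scalar equations describe the Lassoed LDA in every two-class Gaussian model with a common nonsingular covariance matrix. They turn the sufficient conditions of [14] for $\ell_2$ consistency and asymptotic optimality into necessary and sufficient ones, and the upper bounds into asymptotic equalities. We have not treated the $\ell_1$ estimation error.

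The proof of Theorem 2.2 uses only that $h$ is a norm, so it also covers weighted, group and sorted $\ell_1$ penalties. Replacing $t$ by $t+\log k$ makes the theorem simultaneous over a fixed grid of $k$ tuning parameters. It therefore applies to any data-driven choice from that grid.

## 4. Appendix

We first construct the solution of (2.2), together with an inflated version of it. We then prove Theorem 2.2 and deduce the other results.

### 4.1. Proof of Lemma 2.1

*Proof.* For $\kappa\in[0,1]$ and a square-integrable map $b=b(\xi)$, set
$$F_\kappa(b)=(1+\kappa)\|z(b)\|_{L^2}-\frac{\mathrm E\langle\xi,z(b)\rangle}{\sqrt n},\qquad \mathcal J_\kappa(b)=\tfrac12F_\kappa(b)_+^2+\mathrm Eh(b).$$
The functional $\mathcal J_\kappa$ is convex and continuous. On a sublevel set, $\mathrm E\|z\|$ and $F_\kappa$ are bounded above. For every $k>0$,
$$\mathrm E\langle\xi,z\rangle\le k\,\mathrm E\|z\|+\|\xi1_{\{\|\xi\|>k\}}\|_{L^2}\|z\|_{L^2}.$$
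Taking $k$ large shows that sublevel sets are bounded in $L^2$. Hence a minimizer $b^\kappa$ exists. Write
$$z^\kappa=z(b^\kappa),\quad \tau_\kappa=\frac{\|z^\kappa\|_{L^2}}{1+\kappa},\quad \rho_\kappa=F_\kappa(b^\kappa),\quad H_\kappa=\mathrm Eh(b^\kappa),\quad J_\kappa=\mathcal J_\kappa(b^\kappa).$$
We have $\rho_\kappa>0$. Otherwise $b^\kappa\ne0$, because $F_\kappa(0)>0$, and then $\mathcal J_\kappa((1-x)b^\kappa)=(1-x)H_\kappa+O(x^2)<J_\kappa$ for small $x>0$.

Since $\|z(b)\|\ge\sigma$, the functional $F_\kappa$ is differentiable. Put $y(\xi)=z^\kappa(\xi)/\tau_\kappa-\xi/\sqrt n$. The first-order condition, which is necessary and sufficient, states that for almost every $\xi$ and all $b\in\mathbb R^p$,
$$\langle y(\xi),z(b)\rangle+\frac{h(b)}{\rho_\kappa}\ \ge\ \ell(\xi):=\langle y(\xi),z^\kappa(\xi)\rangle+\frac{h(b^\kappa(\xi))}{\rho_\kappa}.\tag{4.1}$$
Here $\mathrm E\ell=\rho_\kappa+H_\kappa/\rho_\kappa$. Equivalently, $b^\kappa(\xi)$ attains
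$$M(\xi)=\min_b\Big\{Q_\xi(b)+\frac{h(b)}{\rho_\kappa}\Big\},\qquad Q_\xi(b)=\frac{\tau_\kappa}2+\frac{\|z(b)\|^2}{2\tau_\kappa}-\frac{\langle\xi,z(b)\rangle}{\sqrt n}.$$
We use this version of $b^\kappa$ for every $\xi$. Then $z^\kappa$ is a proximal map evaluated at $\tau_\kappa\xi/\sqrt n$, so it is monotone and $\tau_\kappa/\sqrt n$-Lipschitz.

For $\kappa=0$, this identifies minimizers of $\mathcal J_0$ with solutions of (2.2), through $\tau=\tau_0$ and $\zeta=\rho_0/\tau_0$. Monotonicity gives $\mathrm E\langle\xi,z_\xi\rangle\ge0$, so $\zeta\le1$. Equation (2.1) gives $\tau\ge\sigma$.

Now take any minimizer of $\mathcal J_0$ and any minimizer of $\mathcal J_\kappa$. Let $c_\kappa$ be the cosine of the angle in $L^2$ between their images under $z$. Insert the first minimizer in (4.1) and take expectations. Since $\mathcal J_0\le\mathcal J_\kappa$, we get
$$0\ge J_0-J_\kappa\ge\tfrac12(\rho_0-\rho_\kappa)^2+\rho_\kappa\tau\{1-(1+\kappa)c_\kappa\}.\tag{4.2}$$
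For $\kappa=0$ the cosine must be one. The two images are then proportional, and (2.1) makes them equal. This proves uniqueness. $\square$

For general $\kappa$, (4.2) gives $c_\kappa\ge1/(1+\kappa)$ and $(\rho_0-\rho_\kappa)^2\le2\kappa\rho_\kappa\tau$. As $\rho_0\le\tau$, it follows that
$$\rho_\kappa\le4\tau,\quad |\rho_\kappa-\rho_0|\le3\sqrt\kappa\,\tau,\quad |J_\kappa-J_0|\le4\kappa\tau^2,\quad \Big\|\frac{z^\kappa}{\tau_\kappa}-\frac{z_\xi}\tau\Big\|_{L^2}\le3\sqrt\kappa .\tag{4.3}$$

### 4.2. Proof of Theorem 2.2

The left side in Theorem 2.2 is at most 2, and $\eta\ge\min(\varepsilon,\sqrt\varepsilon)$. We may therefore assume that $\varepsilon$ is smaller than a suitable absolute constant.

Form an $(n-1)\times p$ matrix $G$ as follows. Its first row is $\sqrt n\,\Sigma^{-1/2}(\hat m-m)$. Its other rows are $\Sigma^{-1/2}$ times $n-2$ orthonormal within-class contrasts of the data. The entries of $G$ are independent and standard normal.

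Let $\iota$ be the first basis vector of $\mathbb R^{n-1}$, and put $Z=[\iota,\,-G/\sqrt n]$ and $r(b)=Zz(b)$. Then
$$\mathcal L(b)=\tfrac12\|r(b)\|^2+h(b),\qquad \langle r(b),\iota\rangle=1-\hat m^{\mathrm T}b.$$
Take $g\sim\mathrm N(0,I_{n-1})$, with $g$, $\xi$ and $Z$ independent, and define
$$D(z)=\Big\|\langle z,e_0\rangle\iota+\langle z,e_1\rangle Ze_1+\|\Pi z\|\frac g{\sqrt n}\Big\|-\|z\|,$$
$$f(b)=\|z(b)\|+D(z(b))-\frac{\langle\xi,z(b)\rangle}{\sqrt n}.$$

#### 4.2.1. Three auxiliary lemmas

We use the Gaussian min-max theorem in the form of [18, Theorem 3]. Let $G',g',\xi'$ have independent standard normal entries, and let $U$ be continuous on a product of compact sets. Over these sets put
$$\mathcal P=\min_v\max_w\{w^{\mathrm T}G'v+U(v,w)\},\qquad \mathcal A=\min_v\max_w\{\|v\|g'^{\mathrm T}w+\|w\|\xi'^{\mathrm T}v+U(v,w)\}.$$
Then $\mathbb P(\mathcal P<x)\le2\mathbb P(\mathcal A\le x)$. If the sets are convex and $U$ is convex-concave, then also $\mathbb P(\mathcal P>x)\le2\mathbb P(\mathcal A\ge x)$. Taking limits in $x$ allows strict inequalities on the right.

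**Lemma 4.1.** *Let the continuous function $\Gamma$ and the number $x\ge0$ be random only through $Ze_1$, and let $H\ge0$. Then*
$$\mathbb P\{\exists b:\|r(b)\|<\Gamma(b)\}\le2\,\mathbb P\{\exists b:f(b)<\Gamma(b)\},$$
$$\mathbb P\Big\{\min_{h(b)\le H}\|r(b)\|>x\Big\}\le2\,\mathbb P\Big\{\min_{h(b)\le H}f(b)>x\Big\}.$$

*Proof.* Condition on $Ze_1$, which is independent of the restriction of $Z$ to $V$. Write $\|r(b)\|=\max_{\|w\|\le1}w^{\mathrm T}r(b)$. The remaining Gaussian matrix acts on $\Pi z(b)$, and the corresponding auxiliary maximum is $f(b)_+$.

To apply the theorem literally, use the injective linear change of variables $v=(\Pi z(b),\epsilon\langle z(b),e_1\rangle)$, add an independent Gaussian column, and let $\epsilon\downarrow0$. Both objectives converge uniformly on compact sets of $b$. This proves the second claim, and the first for $b$ in a ball. Let the ball increase to $\mathbb R^p$. $\square$

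The next lemma needs no Lipschitz bound on its function. The Gaussian concentration and Poincaré inequalities used below can be found in [6].

**Lemma 4.2.** *Let $\Theta:V\to\mathbb R$ be continuous, let $\xi'$ be an independent copy of $\xi$, and put*
$$\Lambda(\xi)^2=\mathrm E_{\xi'}\,\mathrm{dist}\big(\xi,\{\Theta=\Theta(\xi')\}\big)^2 .$$
*Then $\Lambda(\xi)\le\sqrt6+\sqrt{2t}$ with probability at least $1-e^{-t}$.*

*Proof.* The distance to a closed set of Gaussian measure $\pi>0$ is 1-Lipschitz and vanishes with probability $\pi$. Its mean is thus at most $\sqrt{2\log(1/\pi)}$, and its variance is at most 1.

By the intermediate value theorem, the distance to $\{\Theta=x\}$ is the larger of the distances to $\{\Theta\le x\}$ and $\{\Theta\ge x\}$. At $x=\Theta(\xi')$, the measure $\pi$ of either set is stochastically at least a uniform variable, so $\mathrm E\log(1/\pi)\le1$. Hence $\mathrm E\Lambda^2\le6$. Finally, $\Lambda$ is 1-Lipschitz, so concentration applies to it. $\square$

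**Lemma 4.3.** *Fix $\kappa\in[0,1]$. Put $s_\kappa=\|\Pi z^\kappa\|_{L^2}/\tau_\kappa\le2$ and $\bar z=(I-\Pi)\mathrm Ez^\kappa$. With probability at least $1-Ce^{-t}$ the following statements hold, with absolute constants.*

(a) *$D$ is $C\varepsilon$-Lipschitz, and $D(0)=0$.*

(b) *$\|z^\kappa\|/\tau_\kappa$ is within $C\varepsilon$ of $1+\kappa$, and $\psi(z^\kappa/\tau_\kappa)$ is within $C\varepsilon$ of its mean. Also $\|z^\kappa-\bar z\|\le C\tau_\kappa(s_\kappa+\varepsilon)$.*

(c) *$|M-\mathrm EM|\le C\tau_\kappa\varepsilon(s_\kappa+\varepsilon)$.*

(d) *Some $b^\circ$ with $h(b^\circ)\le H_\kappa$ satisfies $Q_\xi(b^\circ)+H_\kappa/\rho_\kappa\le M+C\tau_\kappa\varepsilon^2$ and $\|z(b^\circ)-z^\kappa\|\le C\tau_\kappa\varepsilon$.*

(e) *For all $b$, $\ \langle y(\xi),z(b)\rangle+h(b)/\rho_\kappa\ge\rho_\kappa+H_\kappa/\rho_\kappa-C\varepsilon\|z(b)\|$.*

*Proof.* (a) Let $\Xi=[\iota,Ze_1,g/\sqrt n]$. Normal and chi-square tail bounds give $\|\Xi^{\mathrm T}\Xi-I_3\|\le C\varepsilon$. The gradient of $x\mapsto\|\Xi x\|-\|x\|$ then has norm at most $C\varepsilon$ away from zero. Compose this function with $z\mapsto(\langle z,e_0\rangle,\langle z,e_1\rangle,\|\Pi z\|)$, which is 1-Lipschitz and preserves norms.

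(b) Apply concentration and the Poincaré inequality to 1-Lipschitz functions of $z^\kappa/\tau_\kappa$. For the last claim use $\|\Pi z^\kappa\|$ and the two remaining coordinates.

(c) We have $\nabla M=-\Pi z^\kappa/\sqrt n$. For $k\ge2$, the Gaussian inequality $\|M-\mathrm EM\|_{L^k}\le C\sqrt k\,\|\nabla M\|_{L^k}$ of [17] and concentration of $\|\Pi z^\kappa\|$ give
$$\|M-\mathrm EM\|_{L^k}\le C\tau_\kappa\sqrt{k/n}\,\big(s_\kappa+\sqrt{k/n}\big).$$
Use Markov's inequality with $k=2t$.

(d) The function $U(x)=\min\{Q_\xi(b):h(b)\le x\}$ is convex on $[0,\infty)$. For $x$ in the range of $\Theta=h\circ b^\kappa$, let $\xi_x$ be a point of $\{\Theta=x\}$ nearest to $\xi$. Optimality of $b^\kappa(\xi_x)$ at $\xi_x$ gives
$$U(x)+\frac x{\rho_\kappa}-M(\xi)\le\frac{\langle\xi_x-\xi,\ z^\kappa(\xi_x)-z^\kappa(\xi)\rangle}{\sqrt n}\le\frac{\tau_\kappa\|\xi_x-\xi\|^2}n .$$
Average over $x=\Theta(\xi')$. Jensen's inequality and Lemma 4.2 give the first assertion. The second follows from strong convexity:
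$$Q_\xi(b)+\frac{h(b)}{\rho_\kappa}\ge M+\frac{\|z(b)-z^\kappa\|^2}{2\tau_\kappa}.\tag{4.4}$$

(e) Take $\Theta=\ell$ and apply (4.1) at $\xi_x$. Since $y$ is $2/\sqrt n$-Lipschitz, the left side of (e) is at least $x-2\|z(b)\|\,\|\xi_x-\xi\|/\sqrt n$. Average over $x=\ell(\xi')$ and use Lemma 4.2. $\square$

#### 4.2.2. Proof of Theorem 2.2

*Proof.* Every probabilistic statement below holds with probability at least $1-Ce^{-t}$. Write
$$\hat\tau=\|z(\hat b)\|,\qquad \hat r=r(\hat b),\qquad u(b)=|\psi(\omega(b))-\mathrm E\psi(z_\xi/\tau)|.$$
For a generic $b$, abbreviate $z=z(b)$ and $d=\big\|\omega(b)-z^\kappa/\|z^\kappa\|\big\|$. We use the identity
$$\mathcal L(b)-J_\kappa=\tfrac12(\|r(b)\|-\rho_\kappa)^2+\rho_\kappa\Big\{\|r(b)\|-\rho_\kappa+\frac{h(b)-H_\kappa}{\rho_\kappa}\Big\}.\tag{4.5}$$
The definitions also give
$$f(b)=Q_\xi(b)-\frac{(\|z\|-\tau_\kappa)^2}{2\tau_\kappa}+D(z),\qquad \mathrm EM=\rho_\kappa+\frac{H_\kappa}{\rho_\kappa}-\Big(\kappa+\frac{\kappa^2}2\Big)\tau_\kappa .\tag{4.6}$$
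Besides $u(\hat b)\le C\eta$, we prove for later use that
$$\big|\|\hat r\|-\rho_0\big|\le C\eta(\tau+\hat\tau),\qquad |\mathcal L(\hat b)-J_0|\le C\eta(\tau+\hat\tau)^2 .\tag{4.7}$$

**Step one: the case $\eta=\sqrt\varepsilon$.** By (4.6) and Lemma 4.3(a)–(d),
$$f(b^\circ)\le\rho_\kappa-\kappa\tau_\kappa+C_1\varepsilon\tau_\kappa,$$
where $C_1$ does not depend on $\kappa$. Choose $\kappa=C_1\varepsilon$. Lemma 4.1 supplies a vector $b$ with $\|r(b)\|\le\rho_\kappa$ and $h(b)\le H_\kappa$. Therefore $\mathcal L(\hat b)\le J_\kappa$.

In the other direction, (a), (b) and (e) give, for all $b$,
$$f(b)-\rho_\kappa+\frac{h(b)-H_\kappa}{\rho_\kappa}\ge\|z\|-\frac{\langle z,z^\kappa\rangle}{\tau_\kappa}-C\varepsilon\|z\|\ge\|z\|\Big(\frac{d^2}2-C\varepsilon\Big).$$
By (b) and (4.3), $u(b)\le d+C\sqrt\varepsilon$. The right side is thus at least $\|z\|(u(b)^2/4-C\varepsilon)$, which is not random. Lemma 4.1 allows us to replace $f(b)$ by $\|r(b)\|$ in this lower bound. Then (4.5) yields
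$$0\ge\mathcal L(\hat b)-J_\kappa\ge\tfrac12(\|\hat r\|-\rho_\kappa)^2+\rho_\kappa\hat\tau\Big(\frac{u(\hat b)^2}4-C\varepsilon\Big).$$
Since $\rho_\kappa\hat\tau>0$, we obtain $u(\hat b)\le C\sqrt\varepsilon$. The same display and (4.3) give (4.7).

**Step two: an upper bound when $\eta<\sqrt\varepsilon$.** From now on take $\kappa=0$, and write $\rho=\zeta\tau$ and $H=H_0$. Put $D_0=D(\bar z)$. Because $\Pi\bar z=0$, this number is random only through $Ze_1$. By (a), $|D_0|\le C\varepsilon\tau$.

Lemma 4.3(a)–(d) and (4.6) give $f(b^\circ)\le\rho+D_0+C\tau\varepsilon(s+\varepsilon)$. Apply Lemma 4.1 with $x$ equal to the positive part of this bound. Then $\mathcal L(\hat b)\le x^2/2+H$, so
$$\mathcal L(\hat b)-J_0\le\rho D_0+C\rho\tau(\varepsilon s+\varepsilon^2/\zeta).\tag{4.8}$$

**Step three: the matching lower bound.** We have $\|z-z_\xi\|^2=(\|z\|-\|z_\xi\|)^2+\|z\|\|z_\xi\|d^2$. By (b), $\tau/2\le\|z_\xi\|\le2\tau$ and
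$$\|z-z_\xi\|^2-(\|z\|-\tau)^2\ge\|z\|\|z_\xi\|d^2-C\varepsilon\tau\|z-z_\xi\|-C\varepsilon^2\tau^2 .$$
Combining this with (4.4), (4.6) and (a)–(c), we get for all $b$
$$f(b)-\rho+\frac{h(b)-H}\rho\ge D_0+\frac{\|z\|d^2}4-C\varepsilon\|z-z_\xi\|-C\tau\varepsilon(s+\varepsilon).\tag{4.9}$$
By (2.1), $\big|\sigma/\|z\|-\sigma/\|z_\xi\|\big|\le d$. Hence
$$\|z-z_\xi\|\le\|z\|d+\big|\|z\|-\|z_\xi\|\big|\le3\|z\|\,d\,\tau/\sigma .$$
Also $\tau\le2\|z\|+2\|z-z_\xi\|$ and $u(b)\le d+C\varepsilon$. So the right side of (4.9) is at least
$$D_0+\|z\|\Big\{\frac{d^2}4-C\varepsilon d\frac\tau\sigma-C\varepsilon(s+\varepsilon)\Big\}\ge D_0+\|z\|\Big\{\frac{u(b)^2}{16}-C\eta^2\Big\}.$$
The last expression is random only through $Ze_1$. Lemma 4.1 again replaces $f(b)$ by $\|r(b)\|$.

**Step four: conclusion.** Steps two and three, with (4.5), give
$$\tfrac12(\|\hat r\|-\rho)^2+\rho\hat\tau\Big\{\frac{u(\hat b)^2}{16}-C\eta^2\Big\}\le\mathcal L(\hat b)-J_0-\rho D_0\le C\rho\tau\Big(\varepsilon s+\frac{\varepsilon^2}\zeta\Big).$$
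Since $\varepsilon s+\varepsilon^2/\zeta\le\eta^2$ and $\rho\le\tau$, this implies (4.7).

Put $u_0=|\sigma/\hat\tau-\sigma/\tau|$, so that $\tau/\hat\tau\le1+u_0\tau/\sigma$. As $\eta<\sqrt\varepsilon$, we have $\varepsilon^2/\zeta\le\varepsilon$, and therefore $(\tau/\sigma)(\varepsilon s+\varepsilon^2/\zeta)\le2\eta$. Dividing the last display by $\rho\hat\tau$ gives
$$u(\hat b)^2\le C\eta^2+C\eta u_0 .$$
For the particular function $\psi_0(x)=\langle x,\tilde z\rangle/\sigma$, (2.1) shows that $u(\hat b)=u_0$. Thus $u_0\le C\eta$. Intersecting the events for $\psi_0$ and $\psi$ gives $u(\hat b)\le C\eta$. $\square$

### 4.3. Proof of Corollary 2.3

The following lemma explains (C1). Its first step is the degrees-of-freedom calculation of [21].

**Lemma 4.4.** *If $\zeta\le1/2$, then $s^2\ge c/\log(ep)$ for an absolute constant $c$.*

*Proof.* For $S\subset\{1,\dots,p\}$, let $W_S=\{z(b)-z(0):\operatorname{supp}b\subset S\}$, a subspace of dimension $|S|$. By the optimality conditions, the set of $\xi$ on which $b_\xi$ has a given sign vector is convex. On that set $z_\xi$ is affine in $\xi$. Its linear part is $\tau/\sqrt n$ times the projection onto $W_{S(\xi)}$, where $S(\xi)=\operatorname{supp}b_\xi$.

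These finitely many convex sets have null boundaries, and $V$ has codimension two. Gaussian integration by parts therefore gives $n(1-\zeta)\ge\mathrm E|S(\xi)|-2$. In particular, $\mathrm E|S(\xi)|\le n+2$.

Let $P_S$ be the projection onto $\Pi W_S$. Then
$$\sum_S\mathrm E\exp\{\|P_S\xi\|^2/4-|S|\log(ep)\}\le\big(1+\sqrt2/(ep)\big)^p\le2 .$$
Take $S=S(\xi)\cup S(\xi')$, with $\xi'$ an independent copy of $\xi$. Jensen's inequality gives $\mathrm E\|P_S\xi\|^2\le Cn\log(ep)$. Since $\Pi(z_\xi-z_{\xi'})\in\Pi W_S$,
$$\frac12\le1-\zeta=\frac{\mathrm E\langle P_S\xi,\ \Pi(z_\xi-z_{\xi'})\rangle}{\tau\sqrt n}\le Cs\sqrt{\log(ep)}.\qquad\square$$

Suppose that (C1) holds and $\tau/\sigma$ is bounded. For fixed $t$ and any $\theta>0$, we then have
$$\eta\le\theta s+C_\theta\,\varepsilon\quad\text{for all large }n.\tag{4.10}$$
Indeed, where $\zeta$ is bounded below, use the second term in (2.3). Where $\zeta\le1/2$ and $\log p=o(\sqrt n)$, Lemma 4.4 gives $\sqrt\varepsilon=o(s)$.

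*Proof of Corollary 2.3.* Theorem 2.2 with $\psi_0$ gives
$$|\sigma/\hat\tau-\sigma/\tau|\le C\eta\le C\sqrt\varepsilon.\tag{4.11}$$
Together with (2.1), this proves part 1.

Let $\psi_1$ be the distance to the line spanned by $\tilde z$, so that $\psi_1(z(b))=\|b-\tilde b\|_T$. The $L^2$ norm of $\psi_1(z_\xi/\tau)$ is $w=(1-\sigma^2/\tau^2)^{1/2}$, and $w\ge s$ because $\Pi\tilde z=0$. By the Poincaré inequality, the mean of $\psi_1(z_\xi/\tau)$ is within $n^{-1/2}$ of $w$. Hence
$$\big|\,\|\hat b-\tilde b\|_T/\hat\tau-w\,\big|\le C\eta .\tag{4.12}$$
Under the hypotheses of part 2, (4.10) gives $\eta=o(w)$ for each fixed $t$, and (4.11) gives $\hat\tau/\tau\to1$ in probability. This proves part 2. $\square$

### 4.4. Proof of Theorem 2.4

*Proof.* **Part 1.** The derivatives of $x\mapsto\mathcal L(x\hat b)$ and $x\mapsto\mathcal J_0(xb^0)$ vanish at $x=1$. This gives
$$1-\hat m^{\mathrm T}\hat b=\mathcal L(\hat b)+\tfrac12\|\hat r\|^2,\qquad \zeta\tau a_0=J_0+\tfrac12\rho_0^2 .\tag{4.13}$$
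In particular $1-\sqrt\nu\,\Delta\tau a=\tau a_0>0$. By (C2) and (C3), $\tau/\sigma\le1/(\sqrt\nu\,\Delta\sigma a)\le C$. Then (4.11) shows that $\hat\tau/\tau=1+O(\eta)$.

Apply Theorem 2.2 to $\langle\cdot,e_0\rangle$, $\langle\cdot,e_1\rangle$ and $\|\Pi\cdot\|$, using the Poincaré inequality for the last one. We obtain
$$\tau^{-1}\big(\langle z(\hat b),e_0\rangle,\ \langle z(\hat b),e_1\rangle,\ \|\Pi z(\hat b)\|\big)=(a_0,a,s)+O(\eta).$$
Thus $\hat b\ne0$, $\hat\alpha=\alpha+O(\eta)$ and $\|\Sigma^{1/2}\hat b\|=\tau\{\sqrt{a^2+s^2}+O(\eta)\}$. By (4.7) and (4.13),
$$(\hat m-m)^{\mathrm T}\hat b=\tau\{(1-\zeta)a_0+O(\eta)\}.$$

The overall sample mean $\bar x$ has covariance $\Sigma/n$ and is independent of $(\hat\delta,\hat\Sigma)$. Moreover,
$$\hat\mu-\mu=(\bar x-\mathrm E\bar x)+\frac{n_2-n_1}{2\sqrt{n_1n_2}}(\hat m-m).$$
Given $(\hat\delta,\hat\Sigma)$, the variable $\hat\vartheta$ is therefore normal with variance $1/n$. On the preceding event its conditional mean is $\vartheta+O(\eta)$. This proves part 1.

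**Parts 2 and 3.** Put $x=\Delta/2$. For any $\alpha'\in[0,\pi/2]$ and any $\vartheta'$,
$$\Psi(\alpha',\vartheta')-R=\int_{x\cos\alpha'}^x\phi(y)\,dy+\phi(x\cos\alpha')\int_0^{|\vartheta'|}e^{-y^2/2}\sinh(xy\cos\alpha')\,dy .$$
Write $\varrho'^2=\alpha'^2+\vartheta'^2$. When $\Delta\varrho'\le1$, expanding the two integrals under (C2) gives
$$\Psi(\alpha',\vartheta')/R-1=K_\Delta\varrho'^2\{1+O(\Delta^2\varrho'^2)\}.\tag{4.14}$$

Let $\hat\varrho^2=\hat\alpha^2+\hat\vartheta^2$ and $\varrho^2=\alpha^2+\vartheta^2$. By part 1 and (C3), $\hat\alpha<\pi/2$ with probability tending to one. On this range $\Psi$ is nondecreasing in the angle and in the absolute offset. So (4.14) shows that $R_n/R\to1$ in probability if and only if $\Delta\hat\varrho\to0$ in probability.

Because $\hat\vartheta$ is conditionally normal with variance $1/n$, the latter convergence forces $\Delta^2/n\to0$. Also $s\le C\alpha$. By part 1 and (4.10), for every fixed $t$ and $\theta>0$ and all large $n$,
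$$|\hat\varrho-\varrho|\le C\theta\varrho+C_\theta\sqrt{t/n}$$
with probability at least $1-Ce^{-t}$. When $\Delta^2/n\to0$, it follows that $\Delta\hat\varrho\to0$ in probability if and only if $\Delta\varrho\to0$. This proves part 2.

If $n\varrho^2\to\infty$, the same bound gives $\hat\varrho/\varrho\to1$ in probability, and (4.14) proves part 3. $\square$

### 4.5. Proof of Corollary 2.5

*Proof.* Let $S=\operatorname{supp}\beta^*$, $v=b_\xi-\tilde b$ and $\mathcal E=\sqrt{\tau^2-\sigma^2}\ge\sqrt\gamma\,\|v\|_{L^2}$. Write $\xi=(0,\xi_*)$ and $N=\Sigma^{1/2}\xi_*$. Then $\langle\xi,z_\xi\rangle=N^{\mathrm T}v$, and the coordinates of $N$ are centered normal with variance at most one. Hence
$$\sum_j\mathrm E\big(|N_j|-\sqrt{2L}\big)_+^2\le pe^{-L}\le q .\tag{4.15}$$
By (2.2), (C4) and the Cauchy–Schwarz inequality,
$$\sigma\tau(1-\zeta)=\frac{\sigma\,\mathrm EN^{\mathrm T}v}{\sqrt n}\le\frac{\lambda_0}A\mathrm E\|v\|_1+\sigma B\mathcal E .\tag{4.16}$$
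On the other hand, $J_0\le\mathcal J_0(\tilde b)=\sigma^2/2+h(\tilde b)$. This implies
$$\sigma(\zeta\tau-\sigma)\le h(\tilde b)-H_0\le\lambda_0\mathrm E(2\|v_S\|_1-\|v\|_1)\le2\sigma B\mathcal E-\lambda_0\mathrm E\|v\|_1 .$$
Adding the two bounds gives
$$\sigma(\tau-\sigma)+(1-1/A)\lambda_0\mathrm E\|v\|_1\le3\sigma B\mathcal E .$$
Thus $\mathcal E^2\le3B\mathcal E(2\sigma+\mathcal E)$. For $B\le1/6$, using (4.16) once more, we conclude that
$$\mathcal E\le12\sigma B,\qquad s\le12B,\qquad 1-\zeta\le CB^2 .\tag{4.17}$$

For small $B$ this gives $\eta\le C(B+\varepsilon)$. By (4.12), $\|\hat b-\tilde b\|_T/\hat\tau\le C(B+\varepsilon)\le1/2$. Then $\hat\tau\le2\sigma$ by (2.1), which proves the first claim.

Under (C2), (2.4) and (4.17) imply (C3), together with $\alpha\le CB$ and $|\vartheta|\le CB^2$. Part 1 of Theorem 2.4 and (4.14) prove the second claim. $\square$

### 4.6. Proof of Corollary 2.6

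*Proof.* By (4.17) and (2.4), $\zeta\to1$, $\tau/\sigma\to1$ and $\tau a\sim\|\tilde b\|$. In particular, (C1) and (C3) hold, and $\vartheta=O(B^2)$.

Let $\lambda'=\lambda_0/\zeta$, and let $\varsigma=\operatorname{sign}(\delta)$, with zeros off $S$. Put
$$b'=\tilde b-\lambda'T^{-1}\varsigma=\sigma^2(1+\lambda'\|m\|_1)\,m-\lambda'\varsigma .$$
For large $n$ this vector has sign $\varsigma$, because $\sigma^2|m_j|\ge2\lambda_0>\lambda'$ on $S$. Also $\|\Pi z(b')\|=\lambda'\sqrt\chi$.

The optimality condition for $b_\xi$ reads $T(b_\xi-\tilde b)\in\tau N/\sqrt n-\lambda'\partial\|b_\xi\|_1$. Set $v=b_\xi-b'$. Monotonicity of the subdifferential on the coordinates in $S$ gives
$$\|v\|^2\le\|v\|_T^2\le\frac{\tau N^{\mathrm T}v}{\sqrt n}-\lambda'\|v_{S^c}\|_1 .$$
Since $A>1$, eventually $\lambda'\ge\tau\sqrt{2L/n}$. Then (4.15) and $\mathrm E\|N_S\|^2\le q$ yield $\|v\|_{L^2}\le\tau\sqrt{2q/n}$. As $L\to\infty$ and $\chi\asymp q$,
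$$\tau s=\lambda'\sqrt\chi+O\big(\sigma\sqrt{q/n}\big)\sim\lambda_0\sqrt\chi .$$
Therefore $\alpha\sim\lambda\sqrt\chi/\|\tilde\beta\|\asymp B$, $\vartheta=o(\alpha)$ and $n\alpha^2\to\infty$. Parts 2 and 3 of Theorem 2.4 complete the proof. $\square$
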